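# Factorization of the Partial Covariance in Arbitrary Path Diagrams, and When Simpson's Paradox Can Occur

Claude

*Autonomous unpublished manuscript*

**Abstract.** In singly-connected path diagrams, the partial covariance is known to factorize, which rules out Simpson's paradox. We determine how far these facts extend, for conditioning sets that leave the two variables connected. In an acyclic diagram, the partial covariance is the covariance times a product of partial variance ratios if and only if conditioning can never reverse its sign. Both properties are equivalent to a separation condition. In an arbitrary diagram, the partial covariance factorizes into non-negative terms and one term determined by a subgraph, the core. Two conditioning sets can produce Simpson's paradox if and only if their cores differ. This can be tested in linear time, even for all the subsets of a pool of covariates at once.

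## 1. Introduction

A path diagram describes a linear structural equation model: Its directed edges carry path coefficients, and its bidirected edges carry error covariances. Path analysis reads the covariance $\sigma_{XY}$ off the diagram (Wright, 1921). Peña (2020a) does the same for the partial covariance $\sigma_{XY\cdot Z}$ when the diagram is singly-connected. If the path between $X$ and $Y$ is open and has no colliders, then $\sigma_{XY\cdot Z}$ is $\sigma_{XY}$ times a product of partial variance ratios. If the path has colliders, then $\sigma_{XY\cdot Z}$ is a sum of products. He deduces that these diagrams do not admit Simpson's paradox, i.e. changing the conditioning set never reverses the sign of the regression coefficient of $Y$ on $X$. In this work, we drop the assumption of single connectedness and give necessary and sufficient graphical conditions for both conclusions.

The closest earlier results are in Peña (2020a, Appendix D) and Peña (2020b). They give sufficient conditions for the factorization, which require among other things that the open paths have no colliders and share a subpath of a prescribed form. Other sufficient conditions against sign reversal are due to Samuels (1993), Cox and Wermuth (2003), Ong (2014) and Pearl (2014). Sullivant et al. (2010) characterize when a minor of the covariance matrix vanishes, and Draisma et al. (2013) expand such minors without cancellation. Our expansion of the partial covariance is related to theirs and to that of Jones and West (2005) for undirected graphs. To our knowledge, no earlier work characterizes when two conditioning sets can give opposite signs.

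Section 2 characterizes the factorization into variance ratios, and Section 3 illustrates the result. Section 4 gives a factorization that holds in every diagram. Section 5 derives from it the complete criteria for Simpson's paradox. Section 6 concludes. All the proofs are in Appendix A.

## 2. Factorization into Variance Ratios

Let $G$ be a path diagram with $n$ nodes and $m$ edges. Two nodes may be joined by both a directed and a bidirected edge. The variables $\xi$ satisfy $L\xi=\epsilon$, where $L$ has unit diagonal, $L_{BA}$ is minus the path coefficient of $A\to B$, and the other entries of $L$ are zero. The error covariance matrix $\Omega$ is positive definite, and it is zero off the diagonal except at bidirected edges. *Parameter values* are any such $L$ and $\Omega$ with $L$ invertible. Only $\Sigma=L^{-1}\Omega L^{-T}$ matters below, so we may take the errors to be Gaussian. Unobserved variables can be included as nodes on which we never condition.

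We fix two distinct nodes $X$ and $Y$, which belong to no conditioning set of interest. A route, which may repeat nodes, is *$Z$-open* if its colliders are in $Z$ and its non-colliders are not. The absence of such routes is the usual separation, denoted by $\perp$ (Peña, 2020b, Lemma 4). We call $Z$ *connecting* if $X\not\perp Y\mid Z$. Otherwise, $\sigma_{XY\cdot Z}=0$. Two sets $U$ and $V$ *agree* if
$$\sigma_{XY\cdot U}\,\sigma_{XY\cdot V}\ge 0\quad\text{for all parameter values.}$$
Thus, Simpson's paradox is possible for $U$ and $V$ exactly when they do not agree. It does not suffice to inspect the paths between $X$ and $Y$, as the next example shows.

**Example 1.** Consider $X\to R\to Y$ together with $R\to W$ and $R\leftrightarrow W$. Give the last two edges the parameters $\gamma$ and $\omega$, and let all the error variances be 1. Then
$$\sigma_{XY\cdot W}=\sigma_{XY}-\frac{\sigma_{XW}\sigma_{WY}}{\sigma^2_W}=\sigma_{XY}\frac{\sigma^2_W-\gamma\sigma_{RW}}{\sigma^2_W}=\sigma_{XY}\frac{1+\gamma\omega}{\sigma^2_W}.$$
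The sign is reversed for $\gamma=4$ and $\omega=-1/2$, although only one path joins $X$ and $Y$.

In the rest of this section, $G$ is acyclic and $\emptyset$ is connecting. A *trek* is a route without colliders. It has two *sides*, which are directed paths into its two ends, possibly of length zero. The sides start at the same node or at the two ends of a bidirected edge.

A node $S$ is a *common root* if it is on both sides of every trek between $X$ and $Y$. There is at most one: Of two common roots, one would be an ancestor of the other, and cutting a trek at the lower one would remove the upper one. If there is a common root $S$, the *spine* is the set of nodes on directed paths from $S$ to $X$ or $Y$. Otherwise, the spine is the set of nodes on treks between $X$ and $Y$.

Given $Z$, let $\bar G$ be $G$ without the directed edges out of $Z$, and let $\bar\sigma$ denote (co)variances in $\bar G$. This is essentially the conditioned diagram of Peña (2020b). We write $Z_{0:i}=Z_0\cup\dots\cup Z_i$.

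**Theorem 2.** *Let $G$ be acyclic, and let $\emptyset$ and $Z$ be connecting. The following statements are equivalent.*

*(a) The sets $\emptyset$ and $Z$ agree.*

*(b) $Z$ contains no spine node. Moreover, there are distinct spine nodes $R_1,\dots,R_k$, where $R_1$ is the common root if there is one, and a partition of $Z$ into possibly empty sets $Z^X,Z^Y,Z_1,\dots,Z_k$ such that, with $Z_0=Z^X\cup Z^Y$, the following hold in $\bar G$:*

- *(b1) $Z^X\perp Z^Y\cup\{Y\}\mid\emptyset$ and $Z^Y\perp X\mid\emptyset$.*
- *(b2) For each $i\ge1$, any two of the sets $\{X\}\setminus\{R_i\}$, $\{Y\}\setminus\{R_i\}$ and $Z_i$ are separated by $\{R_i\}\cup Z_{0:i-1}$.*

*(c) There are nodes $R_1,\dots,R_k\notin Z$ and a partition $Z_0,\dots,Z_k$ of $Z$ such that, for all parameter values,*
$$\sigma_{XY\cdot Z}=\sigma_{XY}\,\frac{\bar\sigma^2_{R_1\cdot Z_{0:1}}}{\sigma^2_{R_1}}\prod_{i=2}^k\frac{\bar\sigma^2_{R_i\cdot Z_{0:i}}}{\bar\sigma^2_{R_i\cdot Z_{0:i-1}}}\tag{1}$$
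*if there is a common root, and otherwise*
$$\sigma_{XY\cdot Z}=\sigma_{XY}\prod_{i=1}^k\frac{\bar\sigma^2_{R_i\cdot Z_{0:i}}}{\bar\sigma^2_{R_i\cdot Z_{0:i-1}}}.\tag{2}$$

*(d) $\sigma_{XY\cdot Z}$ lies between $0$ and $\sigma_{XY}$ for all parameter values.*

*Any nodes and partition as in (b) satisfy (c). They can be chosen so that no ratio exceeds 1.*

Equations 1 and 2 have the form of Theorems 2 and 3 in Peña (2020a), and (b2) places each $R_i$ on every collider-free path between $X$ and $Y$. Such a formula cannot hold if the sign can be reversed. The theorem says that this is the only obstacle.

The step from (b) to (c) iterates Lemmas 5–7 in Peña (2020b). The main new step is from (a) to (b), which shows that these elementary rules are complete. Note also that, by (d), a set that can increase the magnitude of the covariance can also reverse its sign.

## 3. Safe and Unsafe Conditioning Illustrated

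The diagrams in this section violate the sufficient conditions in Peña (2020b).

**Example 3.** Consider a confounded effect, i.e. $X\to Y$ and $X\leftrightarrow Y$ with parameters $\alpha$ and $\omega$. Add the edges $P\to X$, $X\to W_1$, $Y\to W_2$ and $W_3\to Y$. There is no common root, and the spine is $\{P,X,Y\}$. Condition (b) holds for $Z=\{W_1,W_2,W_3\}$ with $Z^Y=\{W_3\}$, $R_1=X$, $R_2=Y$, $Z_1=\{W_1\}$ and $Z_2=\{W_2\}$. Since $\bar G=G$,
$$\sigma_{XY\cdot Z}=\sigma_{XY}\,\frac{\sigma^2_{X\cdot W_1W_3}}{\sigma^2_{X\cdot W_3}}\,\frac{\sigma^2_{Y\cdot W_1W_2W_3}}{\sigma^2_{Y\cdot W_1W_3}}.$$
In contrast, the instrument $P$ is in the spine, so conditioning on it can reverse the sign. Indeed, $\sigma_{XY}=\alpha\sigma^2_X+\omega$ whereas $\sigma_{XY\cdot P}=\alpha\sigma^2_{X\cdot P}+\omega$.

**Example 4.** Consider $X\to A\to R\to Y$ together with $A\leftrightarrow R$, $R\to W_1\to W_2$ and $R\leftrightarrow W_2$. As in Example 1, conditioning on $W_2$ can reverse the sign. However, $Z=\{W_1,W_2\}$ satisfies (b) with $Z^Y=\{W_2\}$, $R_1=X$, $Z_1=\emptyset$, $R_2=R$ and $Z_2=\{W_1\}$. Hence
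$$\sigma_{XY\cdot Z}=\sigma_{XY}\,\frac{\bar\sigma^2_{R\cdot W_1W_2}}{\bar\sigma^2_{R\cdot W_2}}.$$
So a safe set may have unsafe subsets. It may also open new paths, here $X\to A\leftrightarrow R\to Y$.

## 4. Arbitrary Diagrams

From now on, $G$ may have directed cycles, and $\emptyset$ need not be connecting.

The *split graph* $\Gamma$ is an undirected graph with two vertices for each node $A$ of $G$, the *head* $A^h$ and the *tail* $A^t$. Its edges are

- a *link* $A^h-A^t$ and a loop at $A^h$ for each node $A$,
- an edge $A^t-B^h$ for each $A\to B$, and
- an edge $A^h-B^h$ for each $A\leftrightarrow B$.

Let $x=X^t$ and $y=Y^t$. Let $\Gamma_Z$ be $\Gamma$ without the tails of the nodes in $Z$, and let $N_Z$ be its vertex set.

A *cover* of $\Gamma_Z$ is a spanning subgraph in which one component is a path from $x$ to $y$, and every other component is a cycle, a single edge or a loop. The *core* $\mathcal C_Z$ is the set of vertices connected to $x$ in the union of all the covers. It is empty if there is no cover. The *branches* are the components of $\Gamma_Z-\mathcal C_Z$.

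We weight the edges of $\Gamma$ by the symmetric matrix
$$M=\begin{pmatrix}\Omega&L\\L^T&0\end{pmatrix},$$
where the heads come first. For a vertex set $W$ with $t$ tails, let $M_W$ be the corresponding principal submatrix, and define
$$d(W)=(-1)^t\det M_W,\qquad p(W)=(-1)^{t+1}\operatorname{adj}(M_W)_{xy}.$$
The second definition requires that $x,y\in W$.

**Theorem 5.** *The core $\mathcal C_Z$ is non-empty if and only if $Z$ is connecting, and it can be computed in time $O(n+m)$. If $Z$ is connecting, then*
$$\sigma_{XY\cdot Z}=p(\mathcal C_Z)\,\frac{\prod_K d(K)}{(\det L)^2\det\Sigma_{ZZ}},\tag{3}$$
*where $K$ ranges over the branches and every $d(K)$ is non-negative.*

**Corollary 6.** *Let $G$ be singly-connected, and let the path between $X$ and $Y$ have $c$ colliders. Then all the connecting sets have the same core, and $p(\mathcal C_Z)$ is $(-1)^c$ times the product of the parameters of the edges in the path.*

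Thus, the sum over the ways of opening the path in Peña (2020a, Theorem 9) collapses into one product.

**Example 7.** Consider $X\to A\to B\to Y$ with coefficients $\alpha,\beta,\gamma$, and $A\leftrightarrow Y$ with covariance $\omega$. The sets $\{A\}$, $\{B\}$ and $\{A,B\}$ all have the core $\{x,A^h,Y^h,y\}$, for which $p=-\alpha\omega$. The branches for $\{B\}$ are $\{X^h\}$ and $\{A^t,B^h\}$, so
$$\sigma_{XY\cdot B}=-\alpha\omega\,\frac{\sigma^2_X\,\beta^2}{\sigma^2_B}.$$
The core of $\emptyset$ also contains $A^t$, $B^h$ and $B^t$, and it has $p=\alpha\beta\gamma$.

## 5. Simpson's Paradox

By Equation 3, sets with the same core agree. The next theorem shows that connecting sets never agree for any other reason.

**Theorem 8.** *Two connecting sets $U$ and $V$ agree if and only if $\mathcal C_U=\mathcal C_V$. If $\mathcal C_U\ne\mathcal C_V$, then $\sigma_{XY\cdot U}\,\sigma_{XY\cdot V}$ takes each sign on a non-empty open set of parameter values.*

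With Corollary 6, this gives Theorem 11 in Peña (2020a) as a special case. It also decides the conditions of Theorem 2 in linear time.

An analyst often has a set $T$ of mandatory covariates and a disjoint pool $O$ of optional ones, and wants to know whether any two choices can give opposite signs. There are $2^{|O|}$ choices, but one core suffices. Let $G^+$ be $G$ with a new node $A'$ and an edge $A\to A'$ for each $A\in O$. Let $O'$ be the set of these *proxies*.

**Theorem 9.** *The sets $Z$ with $T\subseteq Z\subseteq T\cup O$ agree pairwise if and only if the core of $T\cup O'$ in $G^+$ contains the head of no proxy. This can be tested in time $O(n+m)$. If the test fails, then two sets that do not agree can be found by computing at most $2|O|+1$ further cores.*

The proof writes the partial covariance given the proxies as a weighted average over all the choices of $Z$. This is a version of the observation by Leamer and Chamberlain (1976) that a ridge estimate is a weighted average of all the subset regressions.

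## 6. Discussion

We have characterized when the partial covariance in an acyclic diagram is the covariance times a product of partial variance ratios. We have also characterized when Simpson's paradox is possible in any path diagram, both for two given conditioning sets and for a pool of covariates.

Our criteria quantify over all parameter values. If more is known, such as the signs of some coefficients or the stability of a feedback loop, then equal cores still exclude the paradox, but we do not claim that they remain necessary. We leave such restricted models open.

## Appendix A: Proofs of Sections 2–5

We treat the weights of all the edges of $\Gamma$, including the links and loops, as indeterminates. Let $\Theta$ be the open convex set of real weights for which $\Omega$ is positive definite. The parameter values are the points of $\Theta$ with unit links and invertible $L$.

The *degree at a vertex $a$* of a monomial is the number of ends that its edges have at $a$, counted with multiplicity. A loop has two ends. The polynomial $p(W)$ is homogeneous of degree 1 at $x$ and $y$, degree 2 at the other vertices of $W$, and degree 0 elsewhere. To *scale* $a$ by $s\neq0$ is to multiply its row and column of $M$ by $s$. This preserves $\Theta$, and it multiplies a polynomial homogeneous of degree $j$ at $a$ by $s^j$.

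**Lemma 10.**

*(i) $d(W)\ge0$ on $\Theta$.*

*(ii) For all parameter values, $d(N_Z)=(\det L)^2\det\Sigma_{ZZ}$ and $\sigma_{XY\cdot Z}=p(N_Z)/d(N_Z)$. The partial (co)variances given $Z$ do not depend on the coefficients of the edges out of $Z$.*

*(iii) If $p(N_U)p(N_V)$ is positive (negative) somewhere on $\Theta$, then $\sigma_{XY\cdot U}\sigma_{XY\cdot V}$ is positive (negative) on a non-empty open set of parameter values.*

*Proof.* Let $W$ have heads $H$ and tails $J$. Taking a Schur complement gives
$$d(W)=\det\Omega_{HH}\,\det\!\big(L_{HJ}^T\,\Omega_{HH}^{-1}L_{HJ}\big)\ge0.$$
For $W=N_Z$, the last matrix is $(\Sigma^{-1})_{JJ}$, whose inverse is the partial covariance matrix given $Z$. Its determinant is $\det\Sigma_{ZZ}/\det\Sigma$, which gives $d(N_Z)$. Moreover, the tail block of $M_{N_Z}^{-1}$ is minus the partial covariance matrix, and $M_{N_Z}$ does not involve the edges out of $Z$. This proves (ii).

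For (iii), perturb the point so that the links and $\det L$ are non-zero. Then scale the tails so that the links equal 1. This multiplies $p(N_U)p(N_V)$ by even powers of non-zero numbers. Now apply (ii) and continuity. ∎

A *matching* is a bijection $\phi:N_Z\setminus\{y\}\to N_Z\setminus\{x\}$ such that $a$ is adjacent to $\phi(a)$ for all $a$. Matchings are the same as covers with an orientation chosen for each cycle. They are also the perfect matchings of the bipartite graph with *rows* $N_Z\setminus\{y\}$, *columns* $N_Z\setminus\{x\}$ and the adjacencies of $\Gamma_Z$.

We use the following result of Dulmage and Mendelsohn (1958). In a bipartite graph with a perfect matching, call the components of the union of all the perfect matchings *blocks*. The blocks can be ordered so that no row is adjacent to a column of a later block. Given one perfect matching, they are the strong components of the digraph obtained by contracting its edges and directing the other edges from rows to columns. So they can then be found in linear time (Tarjan, 1972).

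Let $\mu$ exchange $A^h$ and $A^t$ for $A\notin Z$, and fix $A^h$ for $A\in Z$. Let $\Delta_Z$ be the digraph on $N_Z$ with an arc from $a$ to $\mu(b)$ whenever $a$ and $b$ are adjacent and $a\ne\mu(b)$. This is a form of the Bayes-ball construction (Shachter, 1998). From $A^h$, one moves to a parent outside $Z$, to a spouse or, if $A\notin Z$, to $A^t$. From $A^t$, one moves to a child. Hence the walks from $X^h$ to $y$ in $\Delta_Z$ correspond to the $Z$-open routes from $X$ to $Y$. Apart from the nodes in $Z$, a trek is traversed through the heads of its first side and the tails of its second side.

**Lemma 11.** *$Z$ is connecting if and only if $\Gamma_Z$ has a cover, and if and only if $p(N_Z)$ is not the zero polynomial. In that case,*
$$p(N_Z)=p(\mathcal C_Z)\prod_K d(K)$$
*where $K$ ranges over the branches, and the edges whose weights occur in $p(\mathcal C_Z)$ form a connected graph on $\mathcal C_Z$.*

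*Proof.* Take a directed path from $X^h$ to $y$ in $\Delta_Z$. Let $\psi$ send each of its vertices other than $y$ to its successor, and fix the vertices off the path. Then $\mu\psi$ is a matching, and its cover contains the edges behind the arcs of the path. Conversely, if $\phi$ is a matching, then $\psi=\mu\phi$ is a bijection from $N_Z\setminus\{y\}$ to $N_Z\setminus\{X^h\}$. Iterating it from $X^h$ traces a directed path to $y$. This proves the first equivalence.

Extend each matching to a permutation by $\phi(y)=x$. Then
$$\operatorname{adj}(M_{N_Z})_{xy}=\sum_\phi\operatorname{sign}(\phi)\prod_{a\ne y}M_{a\phi(a)}.$$
The matchings of one cover contribute equal terms, and different covers contribute different monomials. So nothing cancels, and a weight occurs in $p(N_Z)$ exactly when its edge is in some cover. In particular, we may set to zero the weights of the edges that leave $\mathcal C_Z$. The matrix then becomes block diagonal, and the remaining claims follow. ∎

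**Lemma 12.** *Let $Z$ be connecting. Then $p(\mathcal C_Z)$ is square-free, and each of its irreducible real factors takes both signs on $\Theta$.*

*Proof.* Let $p(\mathcal C_Z)=gf$ with $g$ non-constant. Divisors of a homogeneous polynomial are homogeneous, so $g$ and $f$ have a well-defined degree at each vertex.

Suppose that all the degrees of $g$ are even. The set $W$ where $g$ has degree 2 is non-empty and does not contain $x$. Moreover, $g$ has degree 0 outside $W$, and $f$ has degree 0 on $W$. Hence no edge between $W$ and $\mathcal C_Z\setminus W$ occurs in $gf$, which contradicts Lemma 11.

So every non-constant divisor $g$ has odd degree at some vertex $a$. Therefore $g$ is not a square, and scaling $a$ by $-1$ changes its sign. ∎

The next lemma is a form of the standard sign-changing criterion of real algebraic geometry (Bochnak et al., 1998).

**Lemma 13.** *Let $g$ be irreducible and take both signs on $\Theta$. If $g$ does not divide $f$, then $gf$ takes both signs on $\Theta$.*

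*Proof.* Choose affine coordinates $(s,w)$ such that $g$ has opposite signs at two points $(0,w_0)$ and $(1,w_0)$ of $\Theta$. By Gauss's lemma, $f$ and $g$ are coprime in $\mathbb R(w)[s]$. So $uf+vg=r(w)$ for some polynomials $u$, $v$ and $r\neq0$. Move $w_0$ slightly so that $r(w_0)\ne0$. The segment between the two points lies in $\Theta$, and $g$ changes sign at some point of it. There $f\ne0$, so $gf$ changes sign too. ∎

**Lemma 14.** *Let $G$ be acyclic and $\emptyset$ connecting. Then $\mathcal C_\emptyset$ consists of the heads and tails of the spine nodes, except for $S^h$ if there is a common root $S$. Moreover, a child of a spine node is in the spine if it is an ancestor of $X$ or $Y$.*

Here and below, every node is an ancestor of itself.

*Proof.* The digraph $\Delta_\emptyset$ is acyclic. So, for any matching $\phi$, the map $\mu\phi$ fixes all the vertices off its path from $X^h$ to $y$. Thus matchings correspond to treks. Loops aside, the cover of a trek consists of the edges of the trek and the links of the nodes that are not on both of its sides.

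If there is no common root, then every link is in some cover, and the description of $\mathcal C_\emptyset$ follows. If there is a common root $S$, then all the links except that of $S$ are in some cover. The treks are obtained by appending arbitrary directed paths from $S$ to $X$ and $Y$ to a trek from $S$ to itself. The edges of the directed paths meet only $S^t$ and the heads and tails of the other spine nodes. The edges of the trek from $S$ to itself meet only $S^h$ and the heads and tails of proper ancestors of $S$. The description follows again.

The last claim is immediate when there is a common root. Otherwise, let $R\to W$, where $R$ is, say, on the $X$ side of a trek. If $W$ is an ancestor of $X$, reroute that side from $R$ through $W$. If $W$ is an ancestor of $Y$, then $W$ is on a trek whose two sides start at $R$. ∎

**Lemma 15.** *Let $G$ be acyclic, let every node be an ancestor of some node in $Z\cup\{X,Y\}$, and let $\mathcal C_Z=\mathcal C_\emptyset\ne\emptyset$. If a branch $K$ of $\Gamma_Z$ is adjacent to a tail $t\in\mathcal C_Z$, then $K$ is a component of $\Gamma_Z-t$, and every path from $x$ to $y$ in $\Gamma_Z$ contains $t$.*

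*Proof.* Let $Q=N_Z\setminus\mathcal C_Z$, let $t=R^t$, and let $h=W^h\in K$ be adjacent to $t$.

We first show that some cover contains the loop at $h$. By Lemma 14, $Q$ is partitioned by the links of the non-spine nodes outside $Z$, the loops at the heads of $Z$, and the loop at $S^h$ if there is a common root $S$. Together with the restriction of any cover to $\mathcal C_Z$, these form a cover. If $W=R$, then $W=S$ and we are done.

Otherwise, $W$ is a child of $R$ outside the spine, so it is not an ancestor of $X$ or $Y$. Hence there is a path $W=W_1\to\dots\to W_r$ outside the spine whose only node in $Z$ is $W_r$. Replace the links of $W_1,\dots,W_{r-1}$ and the loop at $W_r^h$ with the edges $W_j^t-W_{j+1}^h$ and the loop at $h$. This gives the required cover.

So row $h$ and column $h$ are in the same block. Its rows and columns lie in $Q$, because no cover has an edge between $Q$ and $\mathcal C_Z$. Inverting a matching on $Q$ gives another matching. Therefore the block has the same set $K'\subseteq Q$ of rows and of columns.

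Let $E$ be the set of rows of the earlier blocks, and $F$ the set of columns of the later blocks. Both are disjoint from $K'$, and
$$|E|+|K'|+|F|=|N_Z|-1.$$
No edge of $\Gamma_Z$ joins $E$ to $F$, $E$ to $K'$, or $K'$ to $F$. Let $I=E\cap F$ and $D=N_Z\setminus(E\cup K'\cup F)$. Then $|D|=|I|+1$, and all the neighbours of $I$ are in $D$. In particular, $I$ has no loops, so it consists of tails. It contains neither $x$ nor $y$, since $x\notin F$ and $y\notin E$.

The tail $t$ is adjacent to $K'$ but not in it, so $t\in D$. Since tails are not adjacent to each other, $I$ has at most $|I|$ neighbours. However, a non-empty $I$ has more. It is adjacent to the heads of its own nodes, and also to the head of the first other node on a directed path from one of its nodes to $Z\cup\{X,Y\}$. Thus $I=\emptyset$ and $D=\{t\}$.

Consequently, $E$, $K'$ and $F$ partition $N_Z\setminus\{t\}$, with no edges between them. So the component of $h$ in $\Gamma_Z-t$ lies in $Q$, and it equals $K$. Finally, $x\in E\cup\{t\}$ and $y\in F\cup\{t\}$, which gives the last claim. ∎

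*Proof of Theorem 5.* Lemmas 10 and 11 give everything but the running time. A search in $\Delta_Z$ finds a matching or shows that none exists. From the matching we compute the blocks. The core is the class of $x$ after merging the vertices that occur, as rows or columns, in a common block. Each step takes time $O(n+m)$. ∎

*Proof of Corollary 6.* Apart from its loops, $\Gamma$ is a forest. Its unique path from $x$ to $y$ is a component of every cover, so its vertices form the core of every connecting set. Suppose that the path comes from $a$ directed edges, $b$ bidirected edges and $l$ links, and that it has $l+r$ tails. Then $p(\mathcal C_Z)$ is the product of the edge parameters times
$$(-1)^{l+r+1}(-1)^{a+b+l}(-1)^a=(-1)^{r+b+1}.$$
The colliders cut the path in $G$ into $c+1$ treks. Each has either one bidirected edge or one root, and the roots account for the $r$ tails without a link. Hence $r+b=c+1$. ∎

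*Proof of Theorem 8.* Equal cores imply agreement by Equation 3. Suppose that the cores differ. A core is the set of vertices at which its polynomial has positive degree, so $p(\mathcal C_U)$ and $p(\mathcal C_V)$ are not proportional. Both are square-free by Lemma 12. Hence some irreducible $g$ divides their product exactly once, and the product takes both signs on $\Theta$ by Lemmas 12 and 13.

The factors $d(K)$ in Lemma 11 are non-zero polynomials that are non-negative on $\Theta$. So they are positive on a dense open subset, and $p(N_U)p(N_V)$ takes both signs as well. Lemma 10(iii) completes the proof. ∎

*Proof of Theorem 9.* Let $N^+$ and $\mathcal C^+$ be the vertex set and the core for $T\cup O'$ in $G^+$. Let $\lambda_A$ be the coefficient of $A\to A'$, let $\omega_A$ be the error variance of $A'$, and let $s_A=\lambda_A^2/\omega_A$. Eliminating the head of $A'$ by a Schur complement puts $-s_A$ in the diagonal entry of $A^t$. Expanding in these diagonal entries gives
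$$p(N^+)=\Big(\prod_{A\in O}\omega_A\Big)\sum_{J\subseteq O}\Big(\prod_{A\in J}s_A\Big)\,p(N_{T\cup J}).\tag{4}$$
Each $p(N_{T\cup J})$ is a limit of positive multiples of $p(N^+)$: Set $s_A=s$ on $J$ and $s_A=0$ elsewhere, divide by $s^{|J|}$, and let $s\to\infty$. Write $\mathcal F$ for the family of the sets $T\cup J$. Equation 4 and this limit give two facts.

1. $\mathcal F$ has a connecting member if and only if $T\cup O'$ is connecting.
2. A set $U$ of nodes of $G$ agrees with all the members of $\mathcal F$ if and only if it agrees with $T\cup O'$ in $G^+$.

If no member is connecting, then the members agree and $\mathcal C^+$ is empty, so the equivalence holds. Assume that $U\in\mathcal F$ is connecting.

If the members agree pairwise, then $\mathcal C^+$ is the core of $U$ in $G^+$, by fact 2 and Theorem 8. In the split graph for $U$, the tail of a proxy is adjacent only to its own head. The two therefore form a component of every cover, and that head is not in the core.

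Conversely, suppose that $\mathcal C^+$ contains the head of no proxy. Then $p(\mathcal C^+)$ involves only the parameters of $G$. Fix them. By Lemmas 10 and 11, $p(N^+)$ is always a non-negative multiple of the number $p(\mathcal C^+)$. By the limit above, so is every $p(N_{T\cup J})$. Hence the members agree pairwise.

To find a pair that does not agree, note that any $A\in O$ splits $\mathcal F$ into two families of the same form, by dropping $A$ or moving it to $T$. Using fact 1, we find a connecting $U\in\mathcal F$ with $|O|$ tests. If $U$ agreed with all the members, then all the connecting members would have its core, and so all the members would agree pairwise. Thus some member does not agree with $U$. After computing $\mathcal C_U$, we find it with $|O|$ more tests, using fact 2 and Theorem 8. ∎

*Proof of Theorem 2.* Clearly, each of (c) and (d) implies (a).

**(b) implies (c).** By Lemma 10(ii), $\sigma_{XY\cdot Z}=\bar\sigma_{XY\cdot Z}$. By (b1), the sets $Z^X$ and $Z^Y$ are uncorrelated in $\bar G$, the former is uncorrelated with $Y$, and the latter with $X$. Hence $\bar\sigma_{XY\cdot Z_0}=\bar\sigma_{XY}$.

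Now regress $X$ and $Y$ on $\{R_i\}\cup Z_{0:i-1}$ in $\bar G$, and let $a$ and $b$ be the two coefficients of $R_i$. By (b2), the residuals are uncorrelated with each other and with $Z_i$. One of them is zero if $R_i\in\{X,Y\}$. Therefore
$$\bar\sigma_{XY\cdot Z_{0:i-1}}=ab\,\bar\sigma^2_{R_i\cdot Z_{0:i-1}},\qquad\bar\sigma_{XY\cdot Z_{0:i}}=ab\,\bar\sigma^2_{R_i\cdot Z_{0:i}}.$$
This gives Equation 2 with $\bar\sigma_{XY}$ in place of $\sigma_{XY}$.

Recall that a covariance is the sum over the treks of the product of their parameters (Sullivant et al., 2010). If there is no common root, then no trek between $X$ and $Y$ meets $Z$, so $\bar\sigma_{XY}=\sigma_{XY}$. If there is a common root $S=R_1$, then $\sigma_{XY}=\tau\sigma^2_S$ and $\bar\sigma_{XY}=\tau\bar\sigma^2_S$. Here $\tau$ is the product of the total effects of $S$ on $X$ and $Y$, which is the same in both diagrams because $Z$ avoids the spine. A trek in $\bar G$ from $Z_0$ to $S$ would extend to both $X$ and $Y$, contrary to (b1). So $\bar\sigma^2_S=\bar\sigma^2_{S\cdot Z_0}$, and Equation 1 follows.

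**(a) implies (b).** Delete the nodes that are not ancestors of $Z\cup\{X,Y\}$. This changes none of the treks, (co)variances or separations in the theorem. By Theorem 8, $\mathcal C_Z=\mathcal C_\emptyset$. By Lemma 14, the tails of all the spine nodes are then in $N_Z$, so $Z$ avoids the spine.

Let $R_1,\dots,R_k$ be the spine nodes whose tails are adjacent to a branch. A common root $S$ is among them, because $S^h$ is in a branch, and we list it first. Let $Z_i$ consist of the nodes of $Z$ whose heads are in branches adjacent to $R_i^t$. These sets are disjoint by Lemma 15. Let $Z_0$ be the rest of $Z$.

Consider a route in $\bar G$ between two of the sets in (b2), in which $R_i$ never occurs as a non-collider. Inserting links where needed turns it into a walk in $\Gamma_Z-R_i^t$. By Lemma 15, no such walk exists. This proves (b2).

For (b1), we first make two observations about $\bar G$.

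- No spine node is an ancestor of a node in $Z_0$. Otherwise, the part of the directed path after its last spine node $R$ would lie in a branch adjacent to $R^t$.
- No trek joins a common root $S$ to a node $W\in Z_0$. Its $W$ side would avoid the spine by the first observation, and its other side would consist of $S$ and proper ancestors of $S$. So $W^h$ would be in the branch of $S^h$, and $W$ would be in $Z_1$.

Suppose now that there are distinct $W_1,\dots,W_r\in Z_0$, with $r\ge1$, such that consecutive nodes in $X,W_1,\dots,W_r,Y$ are joined by treks in $\bar G$. The nodes of $Z$ have no children in $\bar G$. So these treks form a $Z$-open route, and hence a walk from $X^h$ to $y$ in $\Delta_Z$. By the first observation, the heads of spine nodes occur in this walk only on the $X$ side of the first trek.

Extract a directed path from the walk, and let $R^h$ be the last head of a spine node in it. The next vertex belongs to a node outside the spine, since it is either a later head or a vertex on the $W_1$ side of the first trek. By the proof of Lemma 11, some cover contains an edge from $R^h$ to a vertex outside the core. So $R^h$ is outside the core, i.e. $R=S$. The first trek then contains a trek from $S$ to $W_1$, which contradicts the second observation.

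Let $Z^X$ be the set of nodes in $Z_0$ that can be reached from $X$ by a sequence of treks in $\bar G$ with intermediate ends in $Z_0$. Let $Z^Y=Z_0\setminus Z^X$. We have just shown that no trek joins $Z^X$ to $Y$. By definition, none joins $Z^Y$ to $Z^X$ or to $X$. This proves (b1).

**(a) implies (d).** It suffices to show that no ratio exceeds 1 for the partition just constructed. Conditioning does not increase a variance, so only the first ratio in Equation 1 needs an argument.

Let $P$ be the set of nodes in $Z$ that are ancestors of $S$ in $G$. Lemma 10(ii), applied to the subdiagram on the ancestors of $S$, gives $\bar\sigma^2_{S\cdot P}=\sigma^2_{S\cdot P}$. A trek in $\bar G$ between two distinct nodes of $P\cup\{S\}$ gives a walk inside one branch, because it uses only $S^h$ and vertices of proper ancestors of $S$. Hence $\{S\}\cup(P\cap Z_1)$ is independent of $P\setminus Z_1$ in $\bar G$. Therefore
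$$\bar\sigma^2_{S\cdot Z_{0:1}}\le\bar\sigma^2_{S\cdot(P\cap Z_1)}=\bar\sigma^2_{S\cdot P}=\sigma^2_{S\cdot P}\le\sigma^2_S.\qquad∎$$
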